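# The Price of Active Centers in Fully Dynamic $k$-Center Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(k,z)$-center clustering, $k$ balls of smallest possible radius must cover all but $z$ points of a set $P$ in a metric space $M$. Biabani, Hennes, La Gordt Dillie, Monemizadeh and Schmidt maintain a solution with $(1+\epsilon)z$ outliers against an adaptive adversary, in update time independent of the number of points. Compared with the best $k$ centers in $M$, their ratio is $4+\epsilon$ if deleted points may serve as centers. It is $6+\epsilon$ if centers must be *active*, that is, currently in $P$.

We show that the constant 6 is optimal. For fixed $k\ge7$ and any fixed number of outliers, a ratio below 6 with active centers requires $\Omega(\log n/\log\log n)$ amortized distance queries over $n$ updates. This holds for every randomized algorithm that is correct on the whole sequence with probability $1/2$, or that certifies its radius. The adversary sees only the outputs. Conversely, ratio $6+\epsilon$ is attainable without error in expected update time independent of $n$. For $z=0$, one factor $\log n$ suffices for ratio $4+\epsilon$ with active centers. Compared with the best $k$ centers in $P$, we prove that a ratio below 5 requires update time growing with $n$, for $k\ge9$, $z=0$ and whole-sequence correctness.

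## 1 Introduction

Clustering summarizes a data set by a few representatives. In the $k$-center problem, the quality of the summary is the largest distance from a point to its nearest representative. A single corrupted point can determine this value, so the $(k,z)$-center problem [10] allows $z$ points to be discarded as outliers.

In the fully dynamic model, points are inserted and deleted, and a solution is needed after every update. For $z=0$ and an update sequence fixed in advance, Chan, Guerquin and Sozio [8] obtain ratio $2+\epsilon$ in expected amortized time $\mathcal O(\epsilon^{-1}k^2\log\Delta)$. Here $\Delta$ is the ratio of the largest to the smallest distance. Their centers are random, so such a sequence rarely deletes them. An adaptive adversary, however, can delete each center as soon as it appears.

Biabani et al. [7] handle this adversary by keeping a deleted center as long as many points remain near it. They obtain ratio $4+\epsilon$ with $(1+\epsilon)z$ outliers, improving on the ratio $14+\epsilon$ of [9]. Their update time $\mathcal O(\epsilon^{-3}k^6\log k\log\Delta)$ depends neither on $z$ nor on the number of points. When centers must be active, they report a neighbor of the deleted center, and the ratio becomes $6+\epsilon$. (Their Lemma G.1 states $4+\epsilon$ for this case, but its proof and their main text give 6.) We ask whether this loss can be avoided.

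### 1.1 Our contribution

As in the analysis of [7], ratios refer to the optimal radius $r_{\rm OPT}$ with centers anywhere in $M$, unless stated otherwise. We consider two ways for a randomized algorithm to achieve ratio $\rho$.

- **(W) Whole sequence.** With probability at least $1/2$, all outputs have cost at most $\rho\, r_{\rm OPT}$.
- **(C) Certified radius.** Each output comes with a number that is always an upper bound on its cost. At each fixed time, this number is at most $\rho\, r_{\rm OPT}$ with probability at least $1/2$.

The explicitly stored clusters of [7] give a guarantee of the second kind. All results below concern an adaptive adversary and at most $n$ updates.

**Theorem 1.1.** *Fix $k\ge7$, $0\le z\le z'$ and $\rho<6$. Every algorithm for $(k,z)$-center that uses active centers, discards at most $z'$ outliers and has ratio $\rho$ in the sense of (W) or (C) makes $\Omega(\log n/\log\log n)$ expected amortized distance queries. This holds even if all distances between inserted points lie in $\{2,4,6\}$ and the algorithm may open $\binom{k-2}{\lfloor (k-2)/2\rfloor}-1$ centers. The hidden constant depends on $k$ and $z'$.*

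The next two theorems show that the constant 6 cannot be raised, and that for $z=0$ the dependence on $n$ is optimal up to a factor $\log\log n$.

**Theorem 1.2.** *For $0<\epsilon\le1$, there is an algorithm that always maintains a certified $(6+\epsilon)$-approximation with $k$ active centers and $(1+\epsilon)z$ outliers, in expected amortized time $\mathcal O(\epsilon^{-5}k^6\log\Delta)$. If deleted points may be centers, its ratio is $4+\epsilon$.*

**Theorem 1.3.** *Let $z=0$, $0<\epsilon\le1$ and $n\ge k+\epsilon^{-1}\log\Delta$. There is an algorithm that maintains a $(4+\epsilon)$-approximation with $k$ active centers throughout the sequence with probability $1-1/n$, in amortized time $\mathcal O(\epsilon^{-1}k^4\log n\log\Delta)$.*

Thus, under (W) or (C) and with update time independent of $n$, the threshold for active centers is exactly 6. Deleted centers allow $4+\epsilon$, and for $z=0$ an oblivious adversary allows $2+\epsilon$.

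One may also compare with the discrete optimum $r_{\rm DIS}\ge r_{\rm OPT}$, whose centers lie in $P$.

**Theorem 1.4.** *Fix $k\ge9$, $z=0$ and $\rho<5$. Maintaining $k$ active centers of cost at most $\rho\,r_{\rm DIS}$ requires $\Omega(\log n/\log\log n)$ expected amortized queries if the algorithm never errs, and $\Omega(\log\log n/\log\log\log n)$ under (W).*

We do not close the gap between 5 and 6 for this benchmark. We also make no claim about algorithms that report no radius and are correct only with constant probability at each time.

The adversary is described in Section 2 and analyzed in Section 3. Theorems 1.2, 1.3 and 1.4 are proved in Appendices A, B and C.

### 1.2 Further related work

The closest lower bounds are those of Fichtenberger, Henzinger and Wiese [11] and Bateni et al. [2]. Their bound $\Omega(k)$ holds against oblivious adversaries. Their bounds that grow with $n$ use an adversary that *sees the distance queries*, answers them on the fly and deletes heavily queried points. These bounds apply to deterministic algorithms, but not to randomized algorithms in the model of [7]. We borrow the aim of deleting heavily queried points and the use of several metrics consistent with the same answers. Our main task is to find those points from the outputs alone.

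Banihashem et al. [1] reduce the dependence on $k$ in [7] for Euclidean inputs without outliers. Bhattacharya et al. [6] maintain a 4-approximation with $\mathcal O(k\log n)$ centers against adaptive adversaries. Grilnberger and Skarlatos [12] obtain a constant ratio with $k$ centers and worst-case update time $k\operatorname{polylog}(n,\Delta)$. Oblivious and adaptive adversaries have been separated for other problems in [3, 5].

Recovering a secret sample from public answers is the theme of the attacks of Hardt and Ullman [13], though our method differs. Our counting over time scales follows the spirit of lower bounds for the logarithmic method [4, 15].

### 1.3 Preliminaries

**Definition 1.5** ($(k,z)$-center clustering). The *cost* of $S$ with $z$ outliers is the least $r$ such that all but at most $z$ points of $P$ are within distance $r$ of $S$. Its minimum over $S\subseteq M$ with $|S|\le k$ is $r_{\rm OPT}$. Its minimum over such $S\subseteq P$ is $r_{\rm DIS}$.

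**Fully dynamic model.** Initially $P=\emptyset$. The algorithm knows points by their insertion numbers and may query the distance between any two points inserted so far, including deleted ones. The adversary is computationally unbounded and sees the outputs, but neither the queries nor the random bits. The algorithm has *query cost* $f$ if, for every adversary and every $n'\le n$, it makes at most $fn'$ queries in expectation during the first $n'$ updates. An illegal output is a failure and may be replaced by a single active point, so we assume all outputs are legal. As in [7], our algorithms know the extreme distances $d_{\min}$ and $d_{\max}$. We take $\Delta\ge2$.

**The host space.** Call a positive integer function $f$ on a finite set $Y$ of points *admissible* if $|f(u)-f(v)|\le d(u,v)\le f(u)+f(v)$ for all $u,v\in Y$. One can then add a new point whose distance from each point $y$ is
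$$\min_{u\in Y}\,\bigl(f(u)+d(u,y)\bigr),\tag{1}$$
and these distances agree with $f$ on $Y$ [14]. Iterating gives a countable integer metric space in which every admissible function is realized by a point. Our lower bounds use this fixed space as $M$.

Hence the adversary may give a new point any integer distances that respect the triangle inequality, but it must fix them at insertion. Moreover, every finite set of diameter at most 2 lies in a ball of radius 1.

## 2 Adversary

We first explain the idea for distances 2 and 4.

**Secret pivots.** Deleting the reported centers is not enough. An algorithm can keep a few secret pivots such that every point is at distance 2 from one of them. It then reports fresh centers at distance 2 from the pivots, which proves cost at most 4. The pivots never appear in the output.

**Impostors.** In our instance, a lightly tested center is occasionally an *impostor*. Such a point is far from almost everything, but happens to be close to the points it was tested against. Over many outputs, the pivots stand out as the points that are always close to the centers. The adversary deletes them and keeps later points far from them.

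**Time scales.** The algorithm must now keep choosing new pivots, yet a few pivots must serve all points at once. As a result, a typical point needs a new pivot at a constant fraction of about $\log n/\log\log n$ time scales.

### 2.1 Players and parameters

Fix $q\ge5$. Let $\Phi$ be the family of $\lfloor q/2\rfloor$-subsets of $[q]$, and let $p=|\Phi|$. A *player* is a dynamic algorithm that, whenever $P\neq\emptyset$, outputs a nonempty set of fewer than $p$ active centers and says whether it *claims* this output. It *errs* if it claims an output while some active point has distance 6 from all the centers.

Let $T$ be a large integer. Asymptotic notation refers to $T\to\infty$ with $q$ fixed. Put
$$\beta=2^{-15}p^{-2},\qquad D=T/\beta,\qquad A=pD,\qquad H=pAD,$$
$$L=600pT,\qquad w_j=(2H)^j,\qquad N=32w_L,\qquad h=N^2,$$
$$\Lambda=4(pq/\beta)^p(2D)^{2pD},\qquad \ell=64p\Lambda h,\qquad B=512p^2\ell,\qquad m=NB.$$
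Then $m=T^{\mathcal O(T)}$, $\;8\beta m=N\ell/8$, and
$$NH\log(m+1)=N\cdot T^{\mathcal O(1)}=o(h).\tag{2}$$

### 2.2 The random graph

The points are numbered $1,\dots,m$, and each independently receives a *type* and a *color*.

- With probability $1-\beta$ the point is *regular*. Its type is uniform in $\Phi$ and its color is 0.
- With probability $\beta$ it is an *impostor*. Its color is a uniform $j\in[q]$ and its type is $\{j\}$.

Each pair of points also receives an independent *noise bit*, equal to 1 with probability $1/D$. We write $\omega$ for all types and noise bits.

The graph $G$ joins any two points of the same color. Two points of different colors are joined if their types intersect and their noise bit is 0, or if their types are disjoint and their noise bit is 1.

### 2.3 Insertion

The adversary $\mathcal N$ draws $\omega$ and plays $N$ rounds. Round $t$ starts by inserting *batch* $t$, the points $(t-1)B+1,\dots,tB$. For $u<v$,
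$$d(u,v)=\begin{cases}2&\text{if $uv\in G$ and $u$ is active when $v$ is inserted,}\\4&\text{otherwise.}\end{cases}$$
This is a metric. The active points of any one color have diameter at most 2.

### 2.4 Deletion

Round $t$ continues with $\ell$ *steps*. In a step, $\mathcal N$ reads the current output and deletes its centers. It then deletes further active points, lowest numbers first, until it has made exactly $p$ deletions. Different steps therefore have disjoint sets of centers.

A step is *claimed* if its output is. A set $F$ *misses* a step if no edge of $G$ joins $F$ to a center of that step.

**Definition 2.1** (Suspect). For $\varphi\in\Phi$, a set $F\subseteq[tB]$ is a *$(t,\varphi)$-suspect* if $1\le|F|\le D$, every impostor in $F$ has its color in $\varphi$, and $F$ misses at most $D$ claimed steps of round $t$.

After the steps, $\mathcal N$ greedily collects, for each $\varphi$, pairwise disjoint $(t,\varphi)$-suspects until it has $A$ of them or none can be added. Let $K_t$ be the union of all collected sets, so $|K_t|\le H$. The round ends with the deletion of the active points of $K_t$, padded as before to exactly $H$ deletions.

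After round $N$, a cleanup deletes all remaining points. There are $2m$ updates in total, and the steps occur at fixed times.

### 2.5 Planting an uncovered point

A second adversary $\mathcal P$ also guesses a uniformly random pair $(x^*,S^*)$ with $S^*\subseteq[m]$, $1\le|S^*|<p$ and $x^*\in[m]\setminus S^*$. There are at most $(m+1)^p$ such pairs. It follows the rules of $\mathcal N$, with two changes to the distances:

1. $d(x^*,s)=6$ for all $s\in S^*$.
2. $d(x^*,c)=4$ for every other point $c\ne x^*$ that is joined in $G$ to $S^*$.

The triangle inequality could fail only if $d(x^*,c)=d(c,s)=2$ for some $s\in S^*$, and the changes exclude this. The active points always form $q+2$ sets of diameter at most 2, namely $\{x^*\}$ and the color classes without $x^*$.

## 3 Analysis

In Sections 3.1–3.3 we fix the player's random bits and consider its run against $\mathcal N$. Two points are *partners* if their distance is queried at some time during the run.

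**Definition 3.1** (Bad point, good step). A point is *bad* if it is an impostor, has more than $D$ partners, or has noise bit 1 with some partner. A step is *good* if it is claimed and none of its centers is bad.

**Definition 3.2** (Exposed point). An active point $x$ is *exposed* at a claimed step with centers $S\not\ni x$ if, when the output is read,

1. no distance between $x$ and a point of $S$ has been queried, and
2. no point $c$ for which $d(x,c)$ has been queried with answer 2 is joined in $G$ to $S$.

The sets $K_t$ reveal information about $\omega$ to the player. We control this by a union bound. A *schedule* is any sequence $(K_1,\dots,K_N)$ with $K_t\subseteq[tB]$ and $|K_t|\le H$. By (2), there are $2^{o(h)}$ schedules.

In the *run with a fixed schedule*, the adversary uses the given sets instead of computing them. This run depends on $\omega$ only through the presence or absence of edges between partners. For every $\omega$, the true run equals the run with some schedule.

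### 3.1 Few bad points

**Lemma 3.3** (Typical runs). *With probability $1-o(1)$, the following hold. Every batch contains at least $B/(2p)$ regular points of each type. If at most $Tm$ pairs are queried, then at most $N\ell/8$ points are bad.*

*Proof.* Chernoff bounds give the first statement and show that there are at most $2\beta m$ impostors. If at most $Tm$ pairs are queried, then at most $2Tm/D=2\beta m$ points have more than $D$ partners.

With a fixed schedule, the noise bit of a newly queried pair is independent of the run so far. Among the first $Tm$ queried pairs, the number with noise bit 1 is thus dominated by a binomial variable of mean $\beta m$. It exceeds $2\beta m$ with probability at most $e^{-\beta m/3}$. Since $m\ge h$, a union bound over schedules applies. These pairs make at most $4\beta m$ points bad, and the total is at most $8\beta m=N\ell/8$. $\square$

### 3.2 Finding the pivots

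**Lemma 3.4** (Few disjoint suspects). *With probability $1-o(1)$, the following holds for all $t$ and $\varphi$. If at least $\ell/(16p)$ good steps of round $t$ have no center of type $\varphi$, then there are no $A$ pairwise disjoint $(t,\varphi)$-suspects.*

*Proof.* Fix a schedule, a round $t$, a type $\varphi$ and disjoint sets $F_1,\dots,F_A$ of size at most $D$. By (2), there are $2^{o(h)}$ choices. Let $E$ be the event that, in the run with this schedule, all $F_a$ are $(t,\varphi)$-suspects and at least $\ell/(16p)=4\Lambda h$ good steps of round $t$ have no center of type $\varphi$. It suffices to show that $\Pr[E]\le2^{-h}$.

Let $\omega\in E$. At most $AD\le h$ of these steps have a center in $\bigcup_aF_a$. Call the others *usable*, so there are at least $2\Lambda h$ usable steps. The centers of a usable step $\sigma$ have fewer than $pD=A$ partners in total. Hence some $F_a$ contains none of these partners, and we let $F_\sigma$ be the first such set.

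**Switching.** For each set $J$ of $h$ usable steps we define an outcome $\omega_J$. For every $\sigma\in J$ and every center $s$ of $\sigma$, we make three changes.

1. Turn $s$ into an impostor whose color is the least $j$ that lies in the old type of $s$ but not in $\varphi$. It exists because these two sets are distinct and have equal size.
2. Reset the noise bits between $s$ and its partners so that each of these pairs keeps its edge or non-edge.
3. Reset the noise bits between $s$ and $F_\sigma$ so that none of these pairs is an edge.

All changes of type are made first. Changes 2 and 3 concern different pairs. For points of different colors, the noise bit decides whether there is an edge, so we only need to check pairs whose new colors agree.

For change 2, let $c$ be a partner of $s$ with new color $j$. If $c$ was switched too, both points were regular and hence joined. Otherwise $c$ was an impostor of color $j$. Its type met the old type of $s$, and their noise bit was 0 because $s$ is not bad. So they were joined in this case as well. For change 3, no point of $F_\sigma$ is switched, and none has color $j$ because $j\notin\varphi$.

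Thus $\omega_J$ is well defined, and it produces the same run as $\omega$. We changed at most $ph$ types and $2pDh$ noise bits, so
$$\Pr[\omega_J]\ge\bigl((\beta/q)^pD^{-2pD}\bigr)^h\Pr[\omega].$$

**Counting preimages.** An outcome $\omega'=\omega_J$ determines the run. Consider the claimed steps of round $t$ that some $F_a$ misses under $\omega'$. They include $J$. Any other such step is also missed under $\omega$, since neither its centers nor the sets $F_a$ were switched. There are at most $AD\le h$ of those. So $J$ lies in a set of at most $2h$ steps determined by $\omega'$, which leaves at most $4^h$ possibilities.

The run and $J$ determine which coordinates were reset. Their old values can be chosen in at most $(p^p2^{2pD})^h$ ways. Summing over all pairs $(\omega,J)$ now gives
$$\binom{2\Lambda h}{h}\Pr[E]\le\Lambda^h\sum_{\omega'}\Pr[\omega']=\Lambda^h.$$
The binomial coefficient is at least $(2\Lambda)^h$, so $\Pr[E]\le 2^{-h}$. $\square$

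### 3.3 Counting queries

**Lemma 3.5** (Some point is exposed). *Suppose the conclusions of Lemmas 3.3 and 3.4 hold, at most $Tm$ pairs are queried, and at least a quarter of all steps are claimed. Then some point is exposed at some step.*

*Proof.* Suppose not. Call a point *ordinary* if it is not bad and stays active until the cleanup. The number of other points is at most
$$N\ell/8+N(p\ell+H)\le2pN\ell=m/(256p).\tag{3}$$

Each bad point is a center in at most one step, so at least $N\ell/8$ steps are good. Call a round *good* if it has at least $\ell/16$ good steps. At least $N/16$ rounds are good.

Every step omits some type in $\Phi$, since it has fewer than $p$ centers. Hence each good round $t$ has a type $\varphi_t$ that is omitted by at least $\ell/(16p)$ good steps. By Lemma 3.4, the greedy collection for $\varphi_t$ is maximal. So $K_t$ meets every $(t,\varphi_t)$-suspect.

**The set $K_t$ contains a pivot for each point.** Let $t$ be a good round and let $x\le tB$ be ordinary of type $\varphi_t$. Let $F$ be the set of points $c$ for which $d(x,c)$ has been queried with answer 2 by the end of the last step of round $t$.

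Since $x$ is not bad, $|F|\le D$ and every impostor in $F$ has its color in $\varphi_t$. If $F$ misses a claimed step of round $t$, then a center of that step is a partner of $x$, because $x$ is not exposed. This happens for at most $D$ steps. Also $F\ne\emptyset$, since the round has more than $D$ claimed steps. So $F$ is a $(t,\varphi_t)$-suspect, and
$$x\text{ has a partner }c\in K_t\text{ with }d(x,c)=2.\tag{4}$$

**Each time scale needs new partners.** For $c\in\bigcup_tK_t$, let $\tau(c)$ be the first round with $c\in K_{\tau(c)}$. Points inserted after that round have distance 4 from $c$. So if $x$ in (4) belongs to batch $i$, then $i\le\tau(c)\le t$.

Fix $j\in[L]$ and a good round $t\ge w_L$. There are at least $N/32$ such rounds. Among the $w_j$ indices $i\in(t-w_j,t]$, at most $Hw_{j-1}=w_j/2$ satisfy $0\le\tau(c)-i<w_{j-1}$ for some $c\in K_t$. For each remaining $i$, every ordinary point of type $\varphi_t$ in batch $i$ has a partner $c$ with
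$$w_{j-1}\le\tau(c)-i<w_j.\tag{5}$$

We have found at least $Nw_j/64$ pairs $(t,i)$, and each $i$ occurs in at most $w_j$ of them. So at least $N/64$ batches occur, each with at least $B/(2p)$ points of the relevant type. By (3), at least $m/(128p)-m/(256p)=m/(256p)$ points have a partner satisfying (5).

For a given point, different values of $j$ give different partners. The number of queried pairs is therefore at least $Lm/(512p)>Tm$, a contradiction. $\square$

### 3.4 From exposure to error

**Lemma 3.6** (Planting). *If some point is exposed against $\mathcal N$ with probability $\pi$, then the player errs against $\mathcal P$ with probability at least $\pi(m+1)^{-p}$.*

*Proof.* Fix $\omega$ and the player's random bits, and suppose that $x$ is exposed at a step with centers $S$. With probability at least $(m+1)^{-p}$, the guess $(x^*,S^*)$ equals $(x,S)$. By Definition 3.2, the changes of Section 2.5 then alter no answer given before this step. The player claims $S$ against $\mathcal P$ too, and $x$ has distance 6 from all of $S$. $\square$

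In the next lemma, *failing* is any fixed property of an output and the active set.

**Lemma 3.7** (Repetition). *Let two adversaries each make at most $\lambda$ updates, use distances in $\{1,\dots,6\}$ and end with $P=\emptyset$. Suppose every algorithm either makes at least $Q$ expected queries against the first, or fails against the second with probability at least $\delta$. Then some adversary with at most $\lambda\lceil8/\delta\rceil$ updates makes every algorithm of query cost below $Q/(16\lambda)$ fail with probability greater than $1/2$.*

*Proof.* Play $R=\lceil8/\delta\rceil$ repetitions, choosing one of the two adversaries by a fair coin each time. Points from different repetitions have distance 4. Given the past, the algorithm acts as an algorithm for a single repetition, so one of the two alternatives applies.

Let $Y$ count the repetitions in which the first alternative applies. The expected number of queries is at least $\mathbf E[Y]\,Q/2$ and less than $QR/16$. Hence $\mathbf E[Y]<R/8$ and $\Pr[Y\ge R/2]\le1/4$. The probability of passing $R/2$ repetitions of the other kind without failing is at most $(1-\delta/2)^{R/2}\le e^{-2}$. Finally, $1/4+e^{-2}<1/2$. $\square$

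### 3.5 Computing the lower bound

*Proof of Theorem 1.1.* Take $q=k-2$, so that $p>k$. We turn the given algorithm into a player by replacing each point with $z'+1$ copies at mutual distance 2. The player outputs the originals of the algorithm's centers. Its query cost is at most $z'+1$ times that of the algorithm.

Against $\mathcal N$, $\mathcal P$ and their repetitions, the active copies form $k$ sets of diameter at most 2, so $r_{\rm OPT}\le1$. When the player errs, $z'+1$ copies have distance 6 from all centers, so the algorithm's cost is 6.

Suppose the player has query cost below $T/64$.

**Case (W).** The player claims every output. Any such player with fewer than $Tm/2$ expected queries against $\mathcal N$ makes at most $Tm$ queries with probability at least $1/2$. By Lemmas 3.3–3.6, it errs against $\mathcal P$ with probability at least $\delta=(m+1)^{-p}/4$. Lemma 3.7 with $\lambda=2m$ and $Q=Tm/2$ contradicts (W).

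**Case (C).** The player claims an output if the reported radius is below 6. Each step against $\mathcal N$ is claimed with probability at least $1/2$. So at least a quarter of the steps are claimed with probability at least $1/3$. More than $Tm$ queries occur with probability at most $1/32$. By Lemmas 3.3–3.6, the player errs against $\mathcal P$ with positive probability. The reported radius is then smaller than the cost, contradicting (C).

Both cases use $T^{\mathcal O(T)}$ updates, so we can choose $T=\Omega(\log n/\log\log n)$. The algorithm has query cost at least $T/(64(z'+1))$. $\square$

## A How to reach ratio $6+\epsilon$ without error

We prove Theorem 1.2. The levels, the radii $2r$ and $4r$, and the replacement of a deleted center come from [7]. The new ingredient is a certificate that a radius guess is too small.

We keep one structure for $r=0$ and one for each $r=(d_{\min}/2)(1+\epsilon/6)^j$, $j\geq 0$, up to the first value that is at least $d_{\max}$. Since $r_{\rm OPT}$ is 0 or lies in $[d_{\min}/2,d_{\max}]$, some guess satisfies $r_{\rm OPT}\le r\le(1+\epsilon/6)r_{\rm OPT}$.

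**Invariants.** Fix $r$ and let $\eta=\epsilon/(9k)$. Level $i$ holds a set $P_i$ of size $n_i$, with $P_1=P$. Put
$$z_i=z(1-3\eta)^{-(i-1)}\quad(i\le k+1),\qquad g_i=\frac{n_i-z_i}{k-i+1}\quad(i\le k).$$
Then $z_i\le(1+\epsilon/2)z$. Hence $n_i>(1+\epsilon)z$ implies $g_i\ge\epsilon n_i/(4k)$. Each level is in one of three states, and only a dense level has a successor.

- *Final:* $n_i\le(1+\epsilon)z$.
- *Refuted:* either $i=k+1$ and $n_i>(1+\epsilon)z$, or $i\le k$ and $P_i$ is partitioned into fewer than $g_i$ classes, each with pairwise distances above $2r$.
- *Dense:* $i\le k$, and there is a point $c_i$, possibly deleted, whose *core* $\{x\in P_i:d(x,c_i)\le2r\}$ has size at least $(1-3\eta)g_i>0$. Then $P_{i+1}=\{x\in P_i:d(x,c_i)>4r\}$.

**Lemma A.1.** *If $r\ge r_{\rm OPT}$, no level is refuted.*

*Proof.* We show by induction that $k-i+1$ disjoint subsets of $P_i$ of diameter at most $2r$ leave $y\le z_i$ points uncovered. This excludes refutation: for $i\le k$ one of the subsets has at least $g_i$ points, and for $i=k+1$ we get $n_i\le z_i$.

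The case $i=1$ is clear. Let level $i$ be dense. If its core meets one of the subsets, that subset is disjoint from $P_{i+1}$ and we drop it. Otherwise the core is uncovered, so $(1-3\eta)g_i\le z_i$. We then drop the smallest subset. The number of uncovered points in $P_{i+1}$ is at most
$$y+\frac{n_i-y}{k-i+1}-(1-3\eta)g_i\le z_i+3\eta g_i\le z_{i+1}.\qquad\square$$

**Lemma A.2.** *Let $i\le k$, $n_i>(1+\epsilon)z$ and $g=g_i$. In expected time $\mathcal O(n_ik^2/\epsilon^2)$, one finds either a core of size at least $(1-2\eta)g$, or a partition of $P_i$ into at most $(1-\eta)g$ classes with pairwise distances above $2r$.*

*Proof.* Call a point *large* if its core would have size at least $(1-2\eta)g$. Start with $\chi=\lfloor(1-\eta)g\rfloor$ empty classes and treat the points in turn. For a point $x$, draw $a$ uniformly from $\{0,\dots,\chi\}$ until $x$ is placed. If $a=0$, compute the core of $x$ and stop the procedure if $x$ is large. If $a>0$, place $x$ in class $a$ unless a member is within distance $2r$.

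A draw takes expected time $\mathcal O(n_i/(\chi+1))$. A point that is not large fits into more than $\eta g$ classes, so it takes expected time $\mathcal O(n_i/(\eta g))=\mathcal O(k^2/\epsilon^2)$. Each draw for a large point stops the procedure with probability $1/(\chi+1)$. All large points together therefore take expected time $\mathcal O(n_i)$. $\square$

*Proof of Theorem 1.2.* To build from level $i$, declare it final if $n_i\le(1+\epsilon)z$. Otherwise declare it refuted if $i=k+1$, and apply Lemma A.2 if $i\le k$. Continue with level $i+1$ if a core is found.

An update is passed along the levels in time $\mathcal O(k)$. A point entering a refuted level forms its own class. We rebuild from a dense or refuted level $i\le k$ once $\eta g/2$ updates have reached it, where $g$ is the value of $g_i$ when it was built. After $u<\eta g/2$ updates, we have $|g_i-g|\le u$ and
$$(1-2\eta)g-u\ge(1-3\eta)(g+u),\qquad(1-\eta)g+u<g-u,$$
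so its state is still valid. We build from a final level when it outgrows $(1+\epsilon)z$. The state of level $k+1$ is read off its size.

We report the smallest guess whose last level is final. The centers $c_i$ then have cost at most $4r$ with $(1+\epsilon)z$ outliers. Replacing each $c_i$ by any point of its core gives active centers of cost at most $6r$. By Lemma A.1, $r\le(1+\epsilon/6)r_{\rm OPT}$ for all random choices.

For the running time, give a build from level $i$ a budget of $\mathcal O(k^2/\epsilon^2)$ per point for each of the levels $i,\dots,k$. If it ends in a final level, the unused budget pays for building from that level later, together with $\mathcal O(k^3/\epsilon^2)$ per further insertion. Every other rebuild from level $i$ follows $\Omega(\epsilon^2n_i/k^2)$ updates to that level. This costs $\mathcal O(k^5/\epsilon^4)$ per update and level. There are $\mathcal O(k)$ levels and $\mathcal O(\epsilon^{-1}\log\Delta)$ guesses. Each build uses fresh random bits, so the bound holds against adaptive adversaries. $\square$

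## B How to reach ratio $4+\epsilon$ with active centers

*Proof of Theorem 1.3.* We use the guesses of Appendix A and lazily rebuilt layers, as in [6]. Fix $r$ and call two points *near* if their distance is at most $2r$. Let $b=\lceil Ck\log n\rceil$ for a large constant $C$.

**Levels.** We keep sets $P=U_1\supseteq\dots\supseteq U_{k+1}$. For $i\le k$, let $V_i$ be a copy of $U_i$ made at its last rebuild. We rebuild level $i$ and all later levels once more than $|V_i|/(20k)$ updates have reached $U_i$. Thus $|U_i\triangle V_i|\le|V_i|/(20k)$ after every update.

At a rebuild, or on arrival, each point of $U_i$ is compared with $b$ fresh uniform samples from $V_i$. It *retires* at level $i$ if it is near at least $b/(3k)$ of them. Otherwise it enters $U_{i+1}$.

**Centers.** After each update, start with $S=\emptyset$. For each nonempty $U_i$ with $i\le k$, draw uniform points of $U_i$ and add to $S$ each one that is not near $S$. Move on when $b$ consecutive draws are near $S$. Reject the guess if $|S|$ reaches $k+1$ or $U_{k+1}\ne\emptyset$. Output $S$ for the smallest guess that is not rejected.

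**Correctness.** There are polynomially many sampling experiments in $n$, and each uses fresh random bits after its input is fixed. By Chernoff bounds, the following hold throughout with probability $1-1/n$.

1. A point of $U_i$ that is near at least $|V_i|/(2k)$ points of $V_i$ retires at level $i$.
2. A point that retires at level $i$ is near at least $|V_i|/(4k)$ points of $V_i$.
3. If the guess is not rejected, fewer than $|U_i|/(6k)$ points of each nonempty $U_i$ are not near $S$.

Suppose a guess is not rejected. Every active point retires at some level $i$. By 2, it is near at least $|V_i|/(5k)\ge|U_i|/(6k)$ points of $U_i$. By 3, one of these is near $S$. So the cost is at most $4r$.

Now let $r\ge r_{\rm OPT}$. No two points of $S$ are near, so $|S|\le k$. If $U_i\ne\emptyset$, some optimal cluster has at least $|U_i|/k$ points in $U_i$, and at least $|V_i|/(2k)$ of these lie in $V_i$. By 1, all points of this cluster in $U_i$ retire. Each level thus removes an optimal cluster, so $U_{k+1}=\emptyset$ and the guess is not rejected.

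**Update time.** Choosing $S$ takes time $\mathcal O(k^2b)$. A rebuild from level $i$ takes time $\mathcal O(kb(|U_i|+1))$, which is $\mathcal O(k^2b)$ per update since the previous one. Summing over levels and guesses gives the bound. $\square$

## C How to compare with the discrete optimum

*Proof of Theorem 1.4.* Take $q=k-4$, so that $p>k$. We surround the instance of Section 2 with three larger sets in which optimal centers can hide.

**Nested phases.** A *tier-3 phase* is one run of $\mathcal N$. For $i=2,1,0$, a *tier-$i$ phase* inserts $\nu_i$ new points of tier $i$, plays $T$ tier-$(i+1)$ phases, and deletes its remaining points. Here
$$\lambda_3=3m,\qquad\nu_i=4T\lambda_{i+1},\qquad\lambda_i=9T\lambda_{i+1}.$$
In a tier-3 phase, $\mathcal N$ is shown the algorithm's tier-3 centers, or the first active tier-3 point if there are none. All steps are claimed. At each step we also delete the centers of lower tiers. A tier-$i$ phase then has at most $\lambda_i$ updates.

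Within a tier-3 phase, distances are as in Section 2.3. All other distances depend only on the tiers:

| tier | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| **0** | 1 | 2 | 3 | 4 |
| **1** | 2 | 2 | 3 | 4 |
| **2** | 3 | 3 | 2 | 3 |
| **3** | 4 | 4 | 3 | 4 |

This is a metric, because distance 1 occurs only between tier-0 points, which have equal distances to every other point. Consecutive rows differ by at most 1 in each entry.

In each tier-3 phase, the algorithm defines a player. We let this player make extra queries before each step. If the algorithm has compared a point $x$ of this phase with a lower-tier center of the present output, the player compares $x$ with one of its own centers, unless $x$ is one. The lower-tier center is deleted in that step, so each such comparison causes at most one extra query. The player thus makes no more queries than the algorithm does in the phase.

**Choosing hubs.** Suppose the algorithm makes fewer than $Q=10^{-5}T\lambda_0$ expected queries in one tier-0 phase. Pick a uniformly random tier-3 phase. For $i\in[3]$, the tier-$i$ phase containing it has at most $9^i10^{-5}T\lambda_i$ expected queries. By Markov's inequality and Lemmas 3.3–3.5, with probability at least $1/2$ each of these three phases has at most $T\lambda_i/3$ queries and some point $x$ is exposed in the chosen phase. Stop the run at that step, and let $X_i$ be the set of active tier-$i$ points.

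For $i\le2$, call a point of $X_i$ *untouched* if it is not a center and has been in no query since the current tier-$(i+1)$ phase began. Of the $\nu_i$ points of the current tier-$i$ phase, at most $\nu_i/4$ have been deleted and at most $\nu_i/6$ have been in such a query. So at least $\nu_i/2$ are untouched.

Choose untouched *hubs* $y_0\in X_0$, $y_1\in X_1$ and $a_0,\dots,a_q\in X_2$ so that no two of the $a_j$ have been compared. This is possible by Turán's theorem, because the tier-2 phase has at most $T\nu_2$ queries and $\nu_2=12Tm$. Then no two hubs have been compared, and no hub has been compared with $x$.

**Changing the metric.** Remove $x$ and the hubs, keeping all other distances. Add them back one at a time by (1), truncating distances at 5. Truncation preserves the triangle inequality.

Give each hub a *target*. It is $X_1\setminus\{y_1\}$ for $y_0$, it is $X_2\setminus\{a_0,\dots,a_q\}$ for $y_1$, and it is color class $j$ of $X_3\setminus\{x\}$ for $a_j$. For a hub of tier $i$, prescribe distance 1 to its target. Prescribe its old distances to all non-hubs inserted before the current tier-$(i+1)$ phase began. This function is admissible, because the target has diameter at most 2 and consecutive rows of the table differ by at most 1.

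Finally, prescribe for $x$ its old distances to the points it has been compared with. Every answer given so far is preserved. The hubs and $x$ are $q+4=k$ active points that cover $P$ with radius 1, so $r_{\rm DIS}\le1$.

Let $s$ be a center of the algorithm and let $c$ be a point compared with $x$. Neither is a hub. Exposure and the extra queries give $s\ne x$ and $c\ne s$. There are three cases.

- If $d(x,c)=4$, then $d(c,s)\ge1$.
- If $d(x,c)=3$, then $c$ has tier 2, so $d(c,s)\ge2$.
- If $d(x,c)=2$, then $c$ has tier 3. Then $d(c,s)\ge3$, by exposure if $s$ has tier 3 and by the table otherwise.

By (1), the new distance from $x$ to every center is 5, so the algorithm fails.

**Conclusion.** For at least half of its random choices, the algorithm fails on some fixed sequence of at most $\lambda_0$ updates with distances in $[5]$. There are $2^{\mathcal O(\lambda_0^2)}$ such sequences. An adversary that plays a uniformly random one, and then deletes all points, causes failure with probability at least $\delta=2^{-\mathcal O(\lambda_0^2)}$.

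An algorithm that never errs must therefore make at least $Q$ expected queries, so its query cost is $\Omega(T)$ once $n\ge\lambda_0=T^{\mathcal O(T)}$. Under (W), Lemma 3.7 with $\lambda=2\lambda_0$ gives query cost $\Omega(T)$ once $n\ge2^{T^{\mathcal O(T)}}$. Solving for $T$ gives the two bounds. $\square$
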